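\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib,hyperref}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Pairwise Imputation Is Nearly Most Powerful\\ for Testing Interference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Randomization tests for interference discard outcomes that the null hypothesis cannot impute. This paper asks how much power that costs relative to the best of all finite-sample valid tests. I construct a weighted version of the pairwise imputation-based randomization test (PIRT) of \citet{zhong}. At the same significance level, it comes arbitrarily close to the best attainable worst-case power once the spillover is enlarged by a constant factor. Neither that factor nor the number of re-randomizations depends on the sample size, the spillover pattern, or the dependence among baseline outcomes. With no enlargement, weighted PIRTs are consistent whenever any valid tests are. The proof identifies the power envelope, up to the same constant, with the value of a packing problem on a graph of assignments. It requires one covering condition, which standard designs satisfy when exposures involve boundedly many randomized units. For exact spillover patterns the condition is also necessary. The optimality property fails for the original PIRT and for every conditional randomization test based on focal units.
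\end{abstract}

\section{Introduction}

Suppose a city randomizes police patrols, and a test finds no displacement of crime to nearby streets. The experiment may have contained too little information to reveal displacement. Alternatively, the information may have been there, and the test may have thrown it away. The first explanation calls for a new experiment and the second for a new test. Telling them apart requires knowing the best power that any valid test could have achieved.

For a sharp null hypothesis the answer is classical: every valid test is a randomization test, and optimizing the statistic gives the best one \citep{ls}. Hypotheses about interference are only partially sharp. Conditional randomization tests (CRTs) respond by restricting attention to focal units and assignments on which the null is sharp. The pairwise imputation-based randomization test (PIRT) of \citet{zhong} instead compares the observed assignment with one fresh draw at a time, using the units imputable under both. Either restriction could be costly, since a valid test need not impute anything. \citet{zhong} leaves open both the power of PIRT and the construction of an optimal test.

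This paper shows that pairwise comparisons suffice, provided they are combined differently. I define a \emph{weighted PIRT}, which skips uninformative pairs and calibrates its decision to the graph of pairs that remain. It has level $\alpha$ under any design. Let $\beta^*(\alpha,\tau)$ be the best worst-case power of any level-$\alpha$ test against spillovers of a given pattern and magnitude $\tau$. The main result, Theorem~\ref{thm:main}, states that for every $\delta>0$,
\[
\text{worst-case power of the weighted PIRT at magnitude } C\tau\ \ \geq\ \ \beta^*(\alpha,\tau)-\delta .
\]
The constant $C$ and the number of draws depend only on $\alpha$, $\delta$, and a covering number of the design. The pattern may be any function of the entire assignment vector, so spillovers may be dense, nonlinear, and long-range. Baseline outcomes may be fixed or strongly dependent. The inequality holds in finite samples, and its proof uses no normal approximation.

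Four further results complete the picture. First, weighted PIRTs are consistent whenever any valid tests are, against exactly the same alternatives (Corollary~\ref{cor:cons}). Second, for independent outcomes with arbitrary distributions, the same conclusion holds with a constant factor in the number of measurements (Theorem~\ref{thm:indep}). Third, for exact patterns, the covering condition characterizes when a bounded number of draws can be nearly optimal (Theorem~\ref{thm:nec}). Fourth, neither CRTs nor the original PIRT have the optimality property, for any value of $C$ (Proposition~\ref{prop:fail}).

The proof faces two challenges. The first is to bound the power of every valid test using only information about pairs. I show that if few pairs within a set of assignments can be distinguished, then one null model imitates the alternative on almost the whole set. The second is that the resulting bound involves exponentially many assignments, while the test sees a bounded number. I show that a bounded sample attains the value of the full problem up to a small error.

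\paragraph{Literature Review}
Three lines of work are relevant. The first constructs randomization tests under interference. CRTs were developed by \citet{aronow}, \citet{athey}, \citet{basse}, and \citet{puelz}. PIRT adapts the tournament argument of \citet{barber} and \citet{guan}, and it has since been applied to switchback and saturation designs \citep{lz,lsz}. The power calculations in \citet{puelz}, \citet{ys}, and \citet{lz} concern particular tests under working models. They do not bound the power of competing tests.

The second studies statistical limits. \citet{gao} prove that an exposure model cannot be tested against all separated alternatives in a larger exposure model, and they give a consistent test against linear-in-means alternatives. Some restriction on the alternative is therefore unavoidable. This paper determines, up to a constant in effect size, what can be achieved once a pattern is chosen. \citet{kandiros} and \citet{karwa} develop minimax theory for estimation. The conflict graph in that work joins exposures that cannot be observed together, whereas the graph here joins assignments that can be told apart. I am not aware of an earlier result showing that one family of tests for interference is nearly optimal among all valid tests for every spillover pattern.

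The third supplies tools. Building a procedure from pairwise tests goes back to \citet{lecam}, and choosing such tests by a saddle point follows \citet{gjn}. Lemma~\ref{lem:glue} is an agreement theorem, in the spirit of \citet{dfh} and the Euclidean version of \citet{bklm}. It differs in recovering almost all of a prescribed set and in allowing a class of covariance norms. Lemma~\ref{lem:sample} is a weighted form of the graph container argument of \citet{kw} and \citet{sap}, whose use for sampling appears in \citet{bs}. Proposition~\ref{prop:cover}(a) is a version of sparsification for Boolean formulas \citep{gmr}. All the versions needed here are proved in full.

Section~\ref{sec:setup} describes the hypotheses, and Section~\ref{sec:test} defines the test. Section~\ref{sec:opt} states the optimality results. Section~\ref{sec:conc} concludes, and the appendix contains the proofs.

\section{Setup and Hypotheses of Interest}\label{sec:setup}

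There are $N$ units. The observed assignment $D^{obs}$ is drawn from a known design $P$ with support $\Omega\subseteq\{0,1\}^N$. A potential outcome schedule gives a vector $Y(d)\in\R^N$ for each $d\in\Omega$, and the researcher sees $D^{obs}$ and $Y(D^{obs})$. Throughout, $D$ and $D'$ are independent draws from $P$.

\subsection{Partially Sharp Null Hypothesis}

\begin{definition}[Cells and the null hypothesis]
A cell $c$ consists of a unit $i(c)$ and a set $\D_c\subseteq\Omega$. Different cells of the same unit have disjoint sets. Write $Y_c$ for $Y_{i(c)}$. Given a finite collection of cells, the null hypothesis is
\[
H_0:\quad Y_c(d)=Y_c(d')\quad\text{for every cell $c$ and all } d,d'\in\D_c .
\]
The imputable cells under $d$ are $\I(d)=\{c:d\in\D_c\}$.
\end{definition}

With one cell per unit, this is the partially sharp null of \citet{zhong}. His leading case takes the cell of unit $i$ to be $\D_i(\epsilon_0)$, the assignments that treat no unit within distance $\epsilon_0$ of $i$. For $\epsilon_0=0$ this is $\{d:d_i=0\}$, and the null says that untreated units receive no spillover. Taking the cells to be the level sets of an exposure mapping gives the null that the mapping is correctly specified.

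A \emph{test} is any measurable $\psi:\Omega\times\R^N\to[0,1]$, interpreted as a rejection probability. It is \emph{valid at level $\alpha$} if $\E\,\psi(D,Y(D))\le\alpha$ for every schedule satisfying $H_0$.

\subsection{Alternatives and the Power Envelope}

Vectors and matrices below are indexed by cells.

\begin{definition}[Baseline class]
A baseline class $\cS$ is a compact convex set of positive semidefinite matrices that contains a positive definite matrix and satisfies $\Lambda\Sigma\Lambda\in\cS$ for every $\Sigma\in\cS$ and every diagonal $\Lambda$ with entries in $[0,1]$.
\end{definition}

The last requirement says that shrinking individual baseline outcomes toward zero does not take them out of the class. The class $\{\Sigma:0\preceq\Sigma\preceq\sigma^2I\}$ describes weak dependence. The class $\{\Sigma\succeq0:\operatorname{tr}\Sigma\le N\sigma^2\}$ allows arbitrary dependence and covers every fixed vector $\xi$ with $\|\xi\|^2\le N\sigma^2$. Bounded variances with arbitrary correlation inside known clusters give a third example.

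\begin{definition}[Spillover alternative]\label{def:alt}
For each cell, fix a control set $\D_c^0\subseteq\D_c$ and a pattern $s_c:\D_c\to\R$. The alternative $H_1(\tau)$ consists of all schedules, fixed or drawn together with $\xi$ independently of the assignments, such that
\[
Y_c(d)\ \ge\ \xi_c+\tau s_c(d)\quad\text{for all } d\in\D_c,\qquad\text{with equality if } d\in\D^0_c,
\]
for a baseline vector $\xi$ with $\E\,\xi\xi^\top\in\cS$. Outcomes outside the cells are unrestricted. The power envelope is
\[
\beta^*(\alpha,\tau)=\sup_{\psi\text{ valid at level }\alpha}\ \inf_{H_1(\tau)}\ \E\,\psi(D,Y(D)).
\]
\end{definition}

\begin{example}[Exact pattern]\label{ex:exact}
Let $\D_c^0=\D_c$. The spillover is then $\tau s_c(d)$, where $s_c$ is any function of the assignment. It could be the share of treated friends, a distance-weighted sum of treatments, or the equilibrium of a contagion model.
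\end{example}

\begin{example}[Displacement]\label{ex:disp}
Give unit $i$ the cell $\D_i(\epsilon_0)$ and the control set $\D_i(\epsilon_1)$, where $\epsilon_1>\epsilon_0$. Let $s_i$ be zero on the control set and one elsewhere. Then $H_1(\tau)$ says that a unit gains at least $\tau$ when its nearest treated unit is at a distance in $(\epsilon_0,\epsilon_1]$, and gains nothing when it is farther away. Subject to this, gains may vary arbitrarily across units and assignments.
\end{example}

\subsection{A Covering Condition}

\begin{assumption}[Covering]\label{as:cover}
For each $\eta\in(0,1)$ there is a number $L(\eta)\ge1$ with the following property. From any family of control sets one can select at most $L(\eta)$ members whose union has probability within $\eta$ of that of the union of the whole family.
\end{assumption}

Any single experiment satisfies this for some $L$. What matters is whether $L$ stays bounded as the experiment grows.

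\begin{proposition}\label{prop:cover}
\emph{(a)} Suppose the assignment is determined by binary indicators, for units or for clusters, that are grouped into independently randomized blocks. Each block is either one indicator with success probability in $[p,1-p]$, or is completely randomized with treated fraction in $[p,1-p]$, where $p>0$. If each control set is determined by at most $k$ indicators, then one can take $L(\eta)=(2/\eta)^{\kappa}$, where $\kappa$ depends only on $k$ and $p$.

\emph{(b)} Under any design, suppose the distinct control sets have probability at least $p$ and admit a dependency graph of maximum degree $k$. Then one can take $L(\eta)=(k+1)\lceil p^{-1}\log(1/\eta)\rceil$.
\end{proposition}

Part (a) includes Bernoulli, completely randomized, stratified, matched-pair, and cluster designs. For the null of no spillover and an exact pattern, $k=1$ on every network, however dense. In Example~\ref{ex:disp}, $k$ counts only the randomized sites within distance $\epsilon_1$ of a unit, and one site may affect any number of units.

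\section{The Weighted PIRT}\label{sec:test}

\subsection{The Test and Its Validity}

Following \citet{zhong}, call a statistic $T(Y,d,d')$ \emph{pairwise imputable} if it depends on $Y$ only through the cells in $\I(d)\cap\I(d')$. Say that $d$ \emph{beats} $d'$ if
\[
T(Y(d),d,d')>T(Y(d),d',d).
\]
The data reveal which assignments $D^{obs}$ beats. Under $H_0$, the vectors $Y(d)$ and $Y(d')$ agree on $\I(d)\cap\I(d')$, so two assignments cannot beat each other. The original PIRT rejects when the probability that $D^{obs}$ fails to beat a fresh draw is at most $\alpha/2$.

\begin{definition}[Weighted PIRT]\label{def:test}
Fix a pairwise imputable statistic, an undirected graph $\Gamma$ on $\Omega$ without loops, and an integer $R$.
\begin{enumerate}
\item Draw $R$ assignments independently from $P$. Shuffle them uniformly with $D^{obs}$ to form a list $X_0,\dots,X_R$, and let $r^*$ be the position of $D^{obs}$.
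\item Call a set of positions independent if no two of its assignments are adjacent in $\Gamma$. Using only the list, choose $w\in[0,1]^{R+1}$ to maximize $\sum_r w_r$ subject to
\[
\sum_{r\in S}w_r\le\alpha(R+1)\quad\text{for every independent set }S.
\]
\item If $D^{obs}$ beats all its neighbors in the list, reject with probability $w_{r^*}$. Otherwise, do not reject.
\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:valid}
For every design and every schedule satisfying $H_0$, the weighted PIRT rejects with probability at most $\alpha$, even conditionally on the list.
\end{theorem}

The original PIRT rests on a similar count. If all pairs of positions are compared and $\ell$ failures are tolerated, the successful positions form a set $S$ with $\binom{|S|}{2}\le\ell|S|$. Hence $|S|\le2\ell+1$, which yields the cutoff $\alpha/2$. That count treats an uninformative pair like any other. Definition~\ref{def:test} removes such pairs before calibrating.

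\subsection{Choosing the Statistic and the Graph}\label{sec:choice}

For $c\in\I(d)\cap\I(d')$, let $v_c(d,d')=s_c(d)-s_c(d')$, and set $v_c(d,d')=0$ for other cells. Let $\cK(d,d')$ be the cone of vectors $u$ that vanish outside $\I(d)\cap\I(d')$ and satisfy
\[
u_c\ge0\ \text{ if } d\notin\D_c^0,\qquad u_c\le0\ \text{ if } d'\notin\D_c^0 .
\]
Given $\lambda>0$, choose vectors $W(d,d')=-W(d',d)\in\cK(d,d')$ to minimize
\begin{equation}\label{eq:prog}
\max_{\Sigma\in\cS}\ \E\Big[\big(1-\ip{W}{v}\big)^2+\lambda^2\,W^\top\Sigma W\Big],
\end{equation}
where $W$ and $v$ are evaluated at $(D,D')$. Join $d$ and $d'$ in the graph $\Gamma_\lambda$ if $\ip{W(d,d')}{v(d,d')}\ge1/2$. For a working magnitude $\tau'$, use the statistic
\begin{equation}\label{eq:stat}
T(Y,d,d')=\sum_{c\in\I(d)\cap\I(d')}W_c(d,d')\Big(Y_c-\tau'\,\frac{s_c(d)+s_c(d')}{2}\Big).
\end{equation}

For the weak dependence class, the solution in both Examples~\ref{ex:exact} and~\ref{ex:disp} is $W=v/(\lambda^2\sigma^2+\|v\|^2)$. Two assignments are then adjacent exactly when $\|v\|\ge\lambda\sigma$. In Example~\ref{ex:disp}, this means that at least $\lambda^2\sigma^2$ units receive displaced crime under one assignment and are controls under the other.

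\paragraph{Running Example.}
Take the four-street illustration of \citet{zhong}. There are two areas with two streets each, and one street is treated uniformly at random. Under the alternative, crime moves to the other street in the same area. Two assignments in the same area have $v=0$, while two assignments in different areas have $\|v\|^2=2$. For small $\lambda$, therefore, $\Gamma_\lambda$ is the complete bipartite graph between the areas.

\section{Optimality of Pairwise Imputation}\label{sec:opt}

\subsection{Main Result}

Write $\Gamma(d)$ for the set of neighbors of $d$.

\begin{definition}[Packing value]
A set $A\subseteq\Omega$ is $\gamma$-sparse if $P(\Gamma(d)\cap A)\le\gamma$ for every $d\in A$. The packing value $V_\gamma(\Gamma,\alpha)$ is the maximum of $\E\,\varphi(D)$ over functions $\varphi:\Omega\to[0,1]$ such that
\[
\E\big[\varphi(D)1\{D\in A\}\big]\le\alpha\quad\text{for every $\gamma$-sparse set }A .
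\]
\end{definition}

Think of $\varphi(d)$ as the power conditional on assignment $d$. Each sparse set turns out to be explained by a single null model, so a valid test can earn little more than $\alpha$ on it.

\begin{theorem}\label{thm:main}
Suppose Assumption~\ref{as:cover} holds, and fix $\alpha,\delta\in(0,1)$. There are positive constants $\gamma,\theta,R,C_0$, depending only on $\alpha$, $\delta$, and $L(\alpha\delta/8)$, with the following property. For every pattern, baseline class, $\tau>0$, and $C\ge C_0$, the level-$\alpha$ weighted PIRT with $R$ draws, $\lambda=\theta/\tau$, and $\tau'=C\tau$ satisfies
\[
\inf_{H_1(C\tau)}\Pr(\text{reject})\ \ge\ V_\gamma(\Gamma_\lambda,\alpha)-\frac\delta2\ \ge\ \beta^*(\alpha,\tau)-\delta .
\]
Both $R$ and $C_0$ are bounded by universal polynomials in $L(\alpha\delta/8)/(\alpha\delta)$.
\end{theorem}

Since the weighted PIRT is itself valid, the theorem also locates the power envelope:
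\[
\beta^*(\alpha,\tau)-\delta/2\ \le\ V_\gamma(\Gamma_{\theta/\tau},\alpha)\ \le\ \beta^*(\alpha,C_0\tau)+\delta/2 .
\]
In Example~\ref{ex:disp} the alternatives shrink as $\tau$ grows, so one test covers all spillovers of at least $C_0\tau$.

The comparison also holds against tests that need only have power against fixed schedules with $\|\xi\|^2\le N\sigma^2$. Suppose such a test $\psi$ has worst-case power $\beta$ at magnitude $\tau$. By Markov's inequality, the valid test $\psi(d,\sqrt\delta\,Y)$ has power at least $\beta-\delta$ against $H_1(\tau/\sqrt\delta)$ for the trace class. Theorem~\ref{thm:main} then gives power $\beta-2\delta$ at magnitude $C_0\tau/\sqrt\delta$.

For consistency, the constant disappears.

\begin{corollary}\label{cor:cons}
Consider a sequence of testing problems that satisfy Assumption~\ref{as:cover} with a common function $L$. Suppose some valid tests have levels tending to zero and worst-case powers against $H_1(\tau_N)$ tending to one. Then some weighted PIRTs have both properties, against the same alternatives.
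\end{corollary}

\paragraph{Running Example Continued.}
For small $\lambda$ and $\gamma<1/4$, the maximal sparse sets are the two areas. The packing value is $\min\{1,2\alpha\}$. At the 5\% level, no valid test can guarantee more than 10\% power in this design, however large the displacement.

\subsection{Nonadditive Outcomes}

Spillovers need not be additive, particularly for binary outcomes or counts. Let $Q_{i,d}$ be an arbitrary distribution on $\R$ for each unit and assignment. Under the alternative $Q^{(C)}$, each unit reports $C$ measurements. Given $D^{obs}=d$, all measurements are independent, and those of unit $i$ have distribution $Q_{i,d}$. The null hypothesis and Theorem~\ref{thm:valid} apply unchanged to such vector outcomes.

\begin{theorem}\label{thm:indep}
Suppose Assumption~\ref{as:cover} holds with $\D_c^0=\D_c$, and fix $\alpha,\delta\in(0,1)$. There are integers $C$ and $R$, depending only on $\alpha$, $\delta$, and $L(\alpha\delta/8)$, with the following property. For any family $(Q_{i,d})$, if a valid level-$\alpha$ test has power $\beta$ against $Q^{(1)}$, then a level-$\alpha$ weighted PIRT with $R$ draws has power at least $\beta-\delta$ against $Q^{(C)}$.
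\end{theorem}

\subsection{Necessity of the Covering Condition}

Call a test an \emph{$R$-draw test} if it forms the list in Step~1 of Definition~\ref{def:test} and is valid conditionally on that list. It may use all observed outcomes and compare any number of listed assignments at once. The weighted PIRT and the Monte Carlo version of the original PIRT are examples. To \emph{pad} an experiment is to add units that have no cells, are treated by independent fair coins, and do not affect membership in existing cells.

\begin{theorem}\label{thm:nec}
Consider a family of designs and null hypotheses that is closed under padding, and let $\D_c^0=\D_c$. The following are equivalent.
\begin{enumerate}
\item[(i)] The family satisfies Assumption~\ref{as:cover} with a common function $L$.
\item[(ii)] For all $\alpha,\delta\in(0,1)$ there are $C$ and $R$ such that, for every member of the family, pattern, baseline class, and $\tau>0$, some level-$\alpha$ weighted PIRT with $R$ draws has worst-case power at least $\beta^*(\alpha,\tau)-\delta$ against $H_1(C\tau)$.
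\item[(iii)] Statement (ii) holds with arbitrary $R$-draw tests in place of weighted PIRTs.
\end{enumerate}
\end{theorem}

Thus, whenever a bounded number of draws is enough, comparing them in pairs is enough.

\subsection{Comparison to CRTs and the Original PIRT}

By a CRT I mean any test of the following form. A conditioning variable is drawn from a distribution that depends only on $D^{obs}$. It determines a set of focal cells that are imputable under every assignment in the conditional support. The decision uses outcomes only from these cells and is valid given the conditioning variable. This is the framework of \citet{basse}, and it includes the biclique tests of \citet{puelz}.

\begin{proposition}\label{prop:fail}
Consider matched-pair designs, the null of no spillover on untreated units, and $\cS=\{\Sigma:0\preceq\Sigma\preceq I\}$.

\emph{(a)} With $2n$ pairs and $\alpha=2^{1-2n}$, there is an exact pattern for which $\beta^*(\alpha,\tau)\to1$ as $\tau\to\infty$, while every level-$\alpha$ CRT has worst-case power at most $\sqrt{2\alpha}$ at every $\tau$.

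\emph{(b)} With $n$ pairs and $\alpha\ge2^{1-n}$, there is an exact pattern for which $\beta^*(\alpha,\tau)\to1$ as $\tau\to\infty$, while the original PIRT, with any pairwise imputable statistic and $p$-value cutoff $t$, has worst-case power at most $1/2+2t$ at every $\tau$.
\end{proposition}

For instance, with six pairs and $\alpha=1/32$, no CRT can guarantee power above $1/4$. Both designs satisfy Proposition~\ref{prop:cover}(a) with $k=1$, so weighted PIRTs attain power arbitrarily close to one in them.

\section{Conclusion}\label{sec:conc}

Under a covering condition that standard designs satisfy, the power available for testing interference is determined, up to a constant in effect size, by which pairs of assignments can be distinguished. The weighted PIRT attains that power using a number of draws that does not grow with the experiment. Its validity depends on neither the covering condition nor the chosen alternative.

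The results have limits. The constants from the proof are far too large to guide the choice of $R$ in practice, and I make no claim of exact asymptotic efficiency. The linear program for the weights can have exponentially many constraints in $R$, and I give a closed form for \eqref{eq:prog} only under weak dependence. The power guarantee for an exact pattern is stated at a chosen magnitude, and the baseline classes exclude unbounded fixed effects. Sharper constants and adaptation to unknown patterns remain open.

\appendix
\section{Proof of the Theorems}

\paragraph{Proof of Theorem~\ref{thm:valid}.}
Fix a null schedule and condition on the list. Let $S$ contain the positions whose assignments beat all their neighbors in the list. Two assignments cannot beat each other, so $S$ is independent. The listed assignments are i.i.d.\ and uniformly shuffled, so $r^*$ is uniform given the list. The rejection probability is therefore $\sum_{r\in S}w_r/(R+1)\le\alpha$. \qed

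\paragraph{Constants and Notation.}
Given $\alpha$ and $\delta$, set
\begin{gather*}
\eta=\frac{\alpha\delta}{8},\qquad \pi=\frac{\eta}{L(\eta)},\qquad \gamma=\frac{\pi^2}{16},\qquad m=\lceil\eta^{-2}\rceil,\\
R=\lceil(\gamma\eta^2)^{-2}\rceil,\qquad \theta=\frac{\eta\pi}{\sqrt m},\qquad C_0=\frac{4}{\theta}\sqrt{\frac R\eta}.
\end{gather*}
``Sparse'' means $\gamma$-sparse, and $V$ stands for $V_\gamma(\Gamma,\alpha)$. Given $A\subseteq\Omega$, call a cell \emph{heavy} if $\pi_c:=P(A\cap\D_c^0)\ge\pi$, and \emph{light} otherwise. Let $A^\circ$ be the set of $d\in A$ that lie in no light cell's control set. By Assumption~\ref{as:cover}, at most $L(\eta)$ light control sets cover the union of all of them up to probability $\eta$. Hence
\begin{equation}\label{eq:light}
P(A\setminus A^\circ)\le\eta+L(\eta)\pi=2\eta .
\end{equation}

\subsection{Two Lemmas on the Packing Value}

The first two lemmas hold for any graph $\Gamma$.

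\begin{lemma}[Sampling]\label{lem:sample}
The weights in Definition~\ref{def:test} satisfy $\E\,w_{r^*}\ge V-3\eta/\alpha$.
\end{lemma}

\begin{proof}
Let $n=R+1$, and let $\varphi$ attain $V$. For a set of positions $F$, define
\[
U_F=\bigcup_{r\in F}\Gamma(X_r),\qquad A_F=\{d\notin U_F:\ P(\Gamma(d)\setminus U_F)\le\gamma\}.
\]
The set $A_F$ is sparse and depends only on $(X_r)_{r\in F}$.

Let $S$ be an independent set of positions. Starting from $F=\emptyset$, repeatedly add some $r\in S$ with $P(\Gamma(X_r)\setminus U_F)>\gamma$, until none remains. Each addition raises $P(U_F)$ by more than $\gamma$, so $|F|\le1/\gamma$. Independence gives $X_r\notin U_F$ for $r\in S$. The stopping rule then gives $X_r\in A_F$ for all $r\in S$.

Now fix any $F$ and condition on $(X_r)_{r\in F}$. The variables $\varphi(X_r)1\{X_r\in A_F\}$, $r\notin F$, are independent, lie in $[0,1]$, and have mean at most $\alpha$. By Hoeffding's inequality, their sum exceeds $(\alpha+\eta)n$ with probability at most $e^{-2\eta^2n}$. There are at most $(n+1)^{1/\gamma}$ sets $F$ with $|F|\le1/\gamma$. Since $\log(n+1)\le\sqrt n$ and $1/\gamma\le\eta^2\sqrt n$, the probability that any of these sums exceeds the bound is at most $e^{-\eta^2n}\le\eta$.

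Outside that event, every independent $S$ satisfies
\[
\sum_{r\in S}\varphi(X_r)\le(\alpha+\eta)n+1/\gamma\le(\alpha+2\eta)n .
\]
The weights $\alpha\varphi(X_r)/(\alpha+2\eta)$ are then feasible. As $r^*$ is uniform given the list,
\[
\E\,w_{r^*}=\E\Big[\frac1n\sum_r w_r\Big]\ge\frac{\alpha}{\alpha+2\eta}(V-\eta)\ge V-\frac{3\eta}{\alpha}. \qedhere
\]
\end{proof}

\begin{lemma}[A few constraints suffice]\label{lem:dual}
There are sparse sets $A_1,\dots,A_m$ such that any $\varphi:\Omega\to[0,1]$ with $\E[\varphi1_{A_j}]\le\alpha+3\eta$ for all $j$ satisfies $\E\,\varphi\le V+\delta/2$.
\end{lemma}

\begin{proof}
By linear programming duality, there are weights $\nu_A\ge0$ on the sparse sets such that
\[
V=\alpha M+\E(1-g)_+,\qquad\text{where } M=\sum_A\nu_A,\quad g=\sum_A\nu_A1_A .
\]
In particular $M\le1/\alpha$. If $M=0$, then $V=1$ and there is nothing to prove. Otherwise, draw $A_1,\dots,A_m$ independently from $\nu/M$, and let $\hat g=(M/m)\sum_j1_{A_j}$. For each $d$, the variable $\hat g(d)$ has mean $g(d)$ and variance at most $M^2/m$. Some realization therefore has $\E|\hat g(D)-g(D)|\le M/\sqrt m\le\eta/\alpha$. Fix it. Since $\varphi\le\varphi\hat g+(1-\hat g)_+$,
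\[
\E\,\varphi\le M(\alpha+3\eta)+\E(1-g)_++\eta/\alpha\le V+4\eta/\alpha=V+\delta/2. \qedhere
\]
\end{proof}

\subsection{From Indistinguishable Pairs to a Null Schedule}

For $\Sigma\succeq0$, define
\[
\|x\|_\Sigma^2=\sup_u\{2\ip ux-u^\top\Sigma u\}.
\]
This equals $x^\top\Sigma^{+}x$ on the range of $\Sigma$ and is infinite elsewhere. As a supremum of linear functions, it is jointly convex and lower semicontinuous in $(x,\Sigma)$. The formula also gives, for diagonal $\Lambda$ and $t>0$,
\begin{equation}\label{eq:norm}
\|\Lambda x\|_{\Lambda\Sigma\Lambda}\le\|x\|_\Sigma,\qquad\qquad
\|x\|^2_{\Sigma'}\le t\|x\|^2_\Sigma\ \text{ if }\ \Sigma\preceq t\Sigma' .
\end{equation}
For $c\in\I(d)$, let $J_c(d)=\{s_c(d)\}$ if $d\in\D_c^0$, and $J_c(d)=[s_c(d),\infty)$ otherwise. These are the values of $(Y_c(d)-\xi_c)/\tau$ that $H_1(\tau)$ permits.

\begin{lemma}[Each pair is separated or hidden]\label{lem:saddle}
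Program \eqref{eq:prog} has a minimizer, and any minimizer $W$ has the following properties.
\begin{enumerate}
\item[(a)] $\E[W^\top\Sigma W]\le\lambda^{-2}$ for all $\Sigma\in\cS$.
\item[(b)] There is one matrix $\Sigma^*\in\cS$ such that every pair $(d,d')$ not adjacent in $\Gamma_\lambda$ admits a vector $z$ with $\|z\|_{\Sigma^*}\le\lambda$ and
\begin{equation}\label{eq:link}
s_c(d')+z_c\in J_c(d)\quad\text{whenever } c\in\I(d)\text{ and } d'\in\D_c^0 .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Write $f(W,\Sigma)$ for the expectation in \eqref{eq:prog}. Because $\cS$ contains a positive definite matrix, $\max_\Sigma f(W,\Sigma)\to\infty$ as $\|W\|\to\infty$. A minimizer therefore exists. Comparison with $W=0$ shows that the optimal value is at most one, which proves (a).

Intersect the feasible cone with a closed ball that has $W$ in its interior. The function $f$ is continuous, convex in its first argument, and affine in its second. The minimax theorem on compact convex sets gives $\Sigma^*\in\cS$ such that $W$ minimizes $f(\cdot,\Sigma^*)$ on this intersection. By convexity, $W$ minimizes it on the whole cone. That problem separates over unordered pairs of assignments.

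If $d=d'$, take $z=0$. Otherwise, suppress the arguments $(d,d')$, and let $a=\ip Wv<1/2$. The vector $W$ minimizes $(1-\ip uv)^2+\lambda^2u^\top\Sigma^*u$ over $u\in\cK(d,d')$. Half the gradient at $W$ is
\[
g=\lambda^2\Sigma^*W-(1-a)v .
\]
Optimality over a cone gives $\ip gW=0$ and $\ip gu\ge0$ for $u\in\cK(d,d')$. The first relation says that $\lambda^2W^\top\Sigma^*W=a(1-a)$. For $c$ as in \eqref{eq:link}, the $c$th coordinate vector lies in the cone, so $g_c\ge0$. If also $d\in\D_c^0$, its negative lies in the cone too, so $g_c=0$. Hence
\[
z=\frac{\lambda^2\Sigma^*W}{1-a}=v+\frac{g}{1-a}
\]
satisfies \eqref{eq:link}, and $\|z\|^2_{\Sigma^*}=\lambda^2a/(1-a)\le\lambda^2$.
\end{proof}

The next lemma is the central step. A sparse set may contain some adjacent pairs, and their discrepancies can be arbitrarily large. The proof controls them by the same quantity that it seeks to bound.

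\begin{lemma}[Gluing]\label{lem:glue}
Let $A$ be sparse in $\Gamma_\lambda$. There are a matrix $\Sigma\in\cS$, a vector $y$, and vectors $x(d)$ such that, for every $d\in A^\circ$,
\[
\|x(d)\|_\Sigma\le2\lambda/\pi\qquad\text{and}\qquad y_c+x_c(d)\in J_c(d)\ \text{ for all } c\in\I(d).
\]
\end{lemma}

\begin{proof}
Assume $A\neq\emptyset$. For heavy cells, set
\[
y_c=\pi_c^{-1}\sum_{d'\in A\cap\D_c^0}P(d')s_c(d').
\]
Call a family $(x(d))_{d\in A}$ \emph{admissible} if $y_c+x_c(d)\in J_c(d)$ for all $d\in A$ and heavy $c\in\I(d)$. Let $K$ be the infimum of $\max_{d\in A}\|x(d)\|_\Sigma$ over admissible families and $\Sigma\in\cS$. It is finite because $\cS$ contains a positive definite matrix. It is attained, by lower semicontinuity, compactness of $\cS$, and the bound $\|x\|^2\le\|\Sigma\|_{op}\|x\|_\Sigma^2$ on the range of $\Sigma$. Let $x$ and $\Sigma$ attain it.

For $d,d'\in A$, let $z(d,d')$ be the vector from Lemma~\ref{lem:saddle}(b) if the pair is not adjacent, and let $z(d,d')=x(d)-x(d')$ if it is. In both cases \eqref{eq:link} holds for heavy cells. In the second case, this is because $d'\in\D_c^0$ forces $x_c(d')=s_c(d')-y_c$, so that $s_c(d')+z_c(d,d')=y_c+x_c(d)$. Set $z(d,d')=0$ for $d'\notin A$.

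Let $\Lambda_{d'}$ be the diagonal matrix whose $c$th entry is $\pi/\pi_c$ if $c$ is heavy and $d'\in A\cap\D_c^0$, and zero otherwise. Its entries lie in $[0,1]$. With $\Sigma'=(\Sigma^*+\Sigma)/2$, define
\[
\tilde x(d)=\frac1\pi\sum_{d'\in\Omega}P(d')\Lambda_{d'}z(d,d'),\qquad
\tilde\Sigma=\sum_{d'\in\Omega}P(d')\Lambda_{d'}\Sigma'\Lambda_{d'} .
\]
The matrix $\tilde\Sigma$ belongs to $\cS$ and does not depend on $d$. For heavy $c\in\I(d)$,
\[
y_c+\tilde x_c(d)=\pi_c^{-1}\sum_{d'\in A\cap\D_c^0}P(d')\big(s_c(d')+z_c(d,d')\big).
\]
This is an average of points in the convex set $J_c(d)$, so $\tilde x$ is admissible.

By \eqref{eq:norm}, $\|z(d,d')\|_{\Sigma'}^2$ is at most $2\lambda^2$ for nonadjacent pairs and at most $2(2K)^2$ for adjacent pairs. Joint convexity, \eqref{eq:norm}, and sparsity now give, for every $d\in A$,
\[
\pi^2\|\tilde x(d)\|^2_{\tilde\Sigma}\le\sum_{d'\in A}P(d')\|z(d,d')\|^2_{\Sigma'}\le2\lambda^2+8\gamma K^2 .
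\]
By minimality of $K$ and the choice $\gamma=\pi^2/16$, it follows that $\pi^2K^2\le2\lambda^2+\pi^2K^2/2$. Thus $K\le2\lambda/\pi$.

Finally, for each light cell, choose $y_c$ so large that $y_c+x_c(d)\ge s_c(d)$ for all $d\in A\cap\D_c$. If $d\in A^\circ$ and $c\in\I(d)$ is light, then $J_c(d)$ is a half-line, so the required inclusion holds there as well.
\end{proof}

\subsection{The Optimality Results}

\paragraph{Proof of Theorem~\ref{thm:main}.}
\emph{First inequality.} The statistic \eqref{eq:stat} changes sign when $d$ and $d'$ are swapped. Hence $d$ beats $d'$ exactly when $T(Y(d),d,d')>0$. Under $H_1(C\tau)$, the excess $Y_c(d)-\xi_c-C\tau s_c(d)$ is nonnegative. It can be positive only if $d\notin\D_c^0$, in which case $W_c(d,d')\ge0$. For adjacent $d$ and $d'$, therefore,
\[
T(Y(d),d,d')\ge\ip W\xi+\frac{C\tau}{2}\ip Wv\ge\ip W\xi+\frac{C\tau}{4}.
\]
Since $\xi$ is independent of the assignments, Lemma~\ref{lem:saddle}(a) gives $\E\ip W\xi^2\le\lambda^{-2}$. By Markov's inequality and a union bound over the draws, $D^{obs}$ fails to beat some listed neighbor with probability at most $16R/(C\theta)^2\le\eta$. By Lemma~\ref{lem:sample}, the power is at least $V-3\eta/\alpha-\eta\ge V-\delta/2$.

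\emph{Second inequality.} Take $A_1,\dots,A_m$ from Lemma~\ref{lem:dual}. Apply Lemma~\ref{lem:glue} to each, obtaining $\Sigma_j$, $y^j$, and $x^j$. Let $\bar\Sigma=m^{-1}\sum_j\Sigma_j\in\cS$, and draw $\xi\sim\mathcal N(0,\bar\Sigma)$.

Let $\psi$ be any valid level-$\alpha$ test. For a vector $b$, let $G(d,b)=\E_\xi\,\psi(d,Y)$, where $Y_c=\xi_c+\tau b_c$ for $c\in\I(d)$ and all other outcomes are zero. This is well defined because each unit has at most one cell in $\I(d)$. Put
\[
\varphi(d)=\inf\{G(d,b):\ b_c\in J_c(d)\text{ for all }c\in\I(d)\}.
\]
Choosing such a vector $b$ separately for each $d$ gives a member of $H_1(\tau)$. The worst-case power of $\psi$ is thus at most $\E\,\varphi$. Using the same vector $y^j$ for every $d$ gives a schedule that satisfies $H_0$ for each value of $\xi$. Hence $\E\,G(D,y^j)\le\alpha$.

The total variation distance between $\mathcal N(0,\bar\Sigma)$ and $\mathcal N(h,\bar\Sigma)$ is at most $\|h\|_{\bar\Sigma}/2$. For $d\in A_j^\circ$, \eqref{eq:norm} gives $\|\tau x^j(d)\|_{\bar\Sigma}\le2\tau\lambda\sqrt m/\pi=2\eta$. Consequently,
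\[
\varphi(d)\le G\big(d,y^j+x^j(d)\big)\le G(d,y^j)+\eta\qquad\text{for } d\in A_j^\circ .
\]
Together with \eqref{eq:light}, this gives $\E[\varphi1_{A_j}]\le\alpha+3\eta$ for every $j$. Lemma~\ref{lem:dual} yields $\E\,\varphi\le V+\delta/2$. Since $\psi$ was arbitrary, $\beta^*(\alpha,\tau)\le V+\delta/2$.

The polynomial bounds follow from the definitions of $R$ and $C_0$. \qed

\paragraph{Proof of Corollary~\ref{cor:cons}.}
Let the given tests have levels $\alpha_N\to0$. Fix $\alpha$ and $\delta$, and apply Theorem~\ref{thm:main} with $C=C_0$ and $\tau=\tau_N/C_0$. I claim that, for large $N$, every sparse set has probability at most $\alpha$.

Suppose instead that, along a subsequence, a sparse set $A$ has $P(A)>\alpha$. Then $P(A^\circ)\ge\alpha/2$ by \eqref{eq:light}. Take $\Sigma$, $y$, and $x$ from Lemma~\ref{lem:glue}. Define $G$ as in the preceding proof, using the given test, magnitude $\tau_N$, and $\xi\sim\mathcal N(0,\Sigma)$. For $d\in A^\circ$,
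\[
\|\tau_Nx(d)\|_\Sigma\le2C_0\theta/\pi\le2C_0 .
\]
The likelihood ratio for this Gaussian shift has second moment at most $e^{4C_0^2}$. By Cauchy--Schwarz, $G(d,y+x(d))\le e^{2C_0^2}G(d,y)^{1/2}$. Since $\E\,G(D,y)\le\alpha_N$, the worst-case power of the given test is at most $1-\alpha/2+e^{2C_0^2}\sqrt{\alpha_N}$. This contradicts convergence to one and proves the claim.

The function $\varphi\equiv1$ is therefore eventually feasible, so $V=1$. The level-$\alpha$ weighted PIRT then has worst-case power at least $1-\delta/2$ against $H_1(\tau_N)$. Let $\alpha$ and $\delta$ tend to zero sufficiently slowly. \qed

\paragraph{Proof of Theorem~\ref{thm:indep}.}
Keep $\eta,\pi,\gamma,R$ as above, and set $\lambda^2=\eta^2\pi/8$ and $C=\lceil2\lambda^{-2}\log(R/\eta)\rceil$. Choose a measure $\mu$ that dominates all the $Q_{i,d}$. Let $f_c(d)\in L^2(\mu)$ be the square root of the density of $Q_{i(c),d}$. Join $d$ and $d'$ when
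\[
\sum_{c\in\I(d)\cap\I(d')}\|f_c(d)-f_c(d')\|^2>\lambda^2 .
\]
Let $T(Y,d,d')$ be the likelihood, under assignment $d$, of the measurements in $\I(d)\cap\I(d')$. If $d$ is observed and $d'$ is adjacent to it, the probability that $d$ fails to beat $d'$ is at most the Hellinger affinity
\[
\prod_{c\in\I(d)\cap\I(d')}\ip{f_c(d)}{f_c(d')}^C\le e^{-C\lambda^2/2}\le\eta/R .
\]
Here I used $\ip f{f'}=1-\|f-f'\|^2/2$ for unit vectors. By Lemma~\ref{lem:sample}, the power against $Q^{(C)}$ is at least $V-\delta/2$.

Now let $A$ be a nonempty sparse set. For heavy cells, put $g_c=\pi_c^{-1}\sum_{d'\in A\cap\D_c}P(d')f_c(d')$, and let
\[
K^2=\max_{d\in A}\sum_{c\in\I(d)\text{ heavy}}\|f_c(d)-g_c\|^2 .
\]
Jensen's inequality gives
\[
K^2\le\frac1\pi\max_{d\in A}\sum_{d'\in A}P(d')\sum_{c\in\I(d)\cap\I(d')\text{ heavy}}\|f_c(d)-f_c(d')\|^2\le\frac{\lambda^2+4\gamma K^2}{\pi},
\]
because the inner sum is at most $\lambda^2$ for nonadjacent pairs and at most $4K^2$ for all pairs. As $4\gamma/\pi\le1/2$, it follows that $K^2\le2\lambda^2/\pi=\eta^2/4$.

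The unit vector $\hat g_c=g_c/\|g_c\|$ satisfies $\|f_c(d)-\hat g_c\|\le2\|f_c(d)-g_c\|$. Construct a random null schedule as follows. Give the heavy cells independent values with densities $\hat g_c^2$, and give the light cells the value zero. Draw each outcome outside the cells independently from $Q_{i,d}$. Total variation is at most the $L^2$ distance between root densities, and the square of that distance is subadditive over products. At each $d\in A^\circ$, the outcome distribution of this schedule is therefore within $2K\le\eta$ of that under $Q^{(1)}$.

Let $\varphi(d)$ be the power of the given valid test conditional on $d$. Validity and \eqref{eq:light} give $\E[\varphi1_A]\le\alpha+3\eta$ for every sparse $A$. Lemma~\ref{lem:dual} yields $\beta\le V+\delta/2$. \qed

\paragraph{Proof of Theorem~\ref{thm:nec}.}
Theorem~\ref{thm:main} shows that (i) implies (ii), and Theorem~\ref{thm:valid} shows that (ii) implies (iii). Suppose (i) fails. Then there is $\rho\in(0,1)$ such that, for every integer $\ell$, some experiment has a family of cells in which any $\ell$ or fewer members leave more than $\rho$ of the union's probability uncovered. Set $\alpha=\rho/8$ and $\delta=\rho/4$. Given any $C$ and $R$, take such a family with $\ell>4R(R+1)/\rho$.

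Repeatedly select a member that covers more than $1/\ell$ of probability not yet covered. This stops in fewer than $\ell$ steps. The uncovered part $A$ of the union has $P(A)>\rho$, and every member has $P(A\cap\D_c)\le1/\ell$. For each $d\in A$, choose a member $c(d)$ that contains $d$.

Pad the experiment with $b$ coins, where $2^{-b}\le\alpha$, and encode their values as $z\in\{1,\dots,2^b\}$. Take $\cS=\{\Sigma:0\preceq\Sigma\preceq I\}$ and
\[
s_c(d,z)=z\,1\{d\in A,\ c=c(d)\}.
\]
Consider the test that rejects when $d\in A$ and $|Y_{c(d)}-4z|<2$. Under $H_0$, the outcome $Y_{c(d)}$ does not depend on $z$, so at most one value of $z$ leads to rejection for each $d$. The test is therefore valid. Since $\Pr(|\xi_c|<2)\ge3/4$ for every cell, it shows that $\beta^*(\alpha,4)\ge3\rho/4$.

Now take any $R$-draw test. Consider the member of $H_1(4C)$ with $\xi=0$ and zero outcomes outside the cells. Write the list as $(d_r,z_r)_{r=0}^R$. Except with probability $R(R+1)/\ell<\rho/4$, there are no positions $r\ne r'$ with $d_r,d_{r'}\in A$ and $d_{r'}\in\D_{c(d_r)}$. Fix a list with no such positions.

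Define a null schedule by giving cell $c(d_r)$ the value $4Cz_r$ for each $d_r\in A$, and setting all other outcomes to zero. It reproduces the alternative at every position with $d_r\in A$. The zero schedule reproduces the alternative at every other position. By conditional validity, each group of positions contributes at most $\alpha$ to the conditional power. The power is thus less than $2\alpha+\rho/4=\rho/2\le\beta^*(\alpha,4)-\delta$, and (iii) fails. \qed

\section{Proof of the Propositions}

\paragraph{Proof of Proposition~\ref{prop:cover}.}
(a) Split each control set in the family into \emph{atoms}, which are events that fix the values of its at most $k$ indicators. It suffices to find a small cover by atoms, since each atom can then be replaced by a member that contains it.

Order the atoms and reveal indicators in rounds. In each round, select the first atom that has positive probability given the revealed values, and stop if there is none. Reveal its indicators, and stop if it occurs. Otherwise, before the next round, reveal in full every block that has $u\ge1$ revealed indicators and size $n<2(u+k)/p$.

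At the start of a round, a block that is not fully revealed is of one of two kinds. If $n\ge2(u+k)/p$, each of its next $k$ revealed indicators takes either value with conditional probability at least $(pn-u-k)/n\ge p/2\ge2^{-2k/p}$. Otherwise the block is untouched and $n<2k/p$. Each of its feasible configurations then has probability at least $\min\{p,2^{-n}\}\ge2^{-2k/p}$. The selected atom therefore occurs with conditional probability at least $q=2^{-2k^2/p}$. After $t=\lceil q^{-1}\log(1/\eta)\rceil$ rounds, the procedure has stopped with probability at least $1-\eta$.

These rounds reveal at most $kt$ indicators directly through atoms. A block completed after $u\ge1$ direct revelations has size less than $4ku/p$. So at most $4k^2t/p$ indicators are revealed in total. The procedure is thus a binary decision tree with at most $2^{4k^2t/p}$ leaves, and it selects at most $t2^{4k^2t/p}$ distinct atoms over all its paths.

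On an assignment in the union of the family, the procedure never runs out of atoms. If it stops, the assignment lies in a selected atom. The selected atoms therefore cover the union up to probability $\eta$, and their number is at most $(2/\eta)^\kappa$ for some $\kappa=\kappa(k,p)$.

(b) Let $t=\lceil p^{-1}\log(1/\eta)\rceil$. If the family has at most $(k+1)t$ distinct members, select them all. Otherwise, greedily select $t$ members that are pairwise nonadjacent in the dependency graph. They are mutually independent, so their union has probability at least $1-(1-p)^t\ge1-\eta$. \qed

\paragraph{Proof of Proposition~\ref{prop:fail}.}
Let $Z_j\in\{0,1\}$ indicate which member of pair $j$ is untreated, and let $Y^j$ be that member's outcome. Under $H_0$, $Y^j$ is a function of $Z_j$ alone.

(a) The construction borrows the ``guess your neighbor's input'' game of \citet{gyni}. Arrange the pairs in a ring, and give both members of pair $j$ the pattern $Z_{j+1}$. Reject if $|Y^j-\tau Z_{j+1}|<\tau/2$ for all $j$. Under $H_0$, each value of $Z_j$ is compatible with at most one value of $Z_{j+1}$. At most two of the $2^{2n}$ assignments lead to rejection, so the test is valid. Its power is at least $1-8n/\tau^2$.

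For a CRT, take $\xi=0$ and fix the conditioning variable. Let $F$ be the set of pairs that contain a focal unit. Then $Z_j$ is constant on the conditional support for $j\in F$, and the focal outcomes are $(\tau Z_{j+1})_{j\in F}$. At most $n$ indices $j\in F$ have $j+1\notin F$, so this vector takes at most $2^n$ values. Each value is the focal outcome vector of some null schedule. The conditional probability of observing that value and rejecting is therefore at most $\alpha$. The power is at most $2^n\alpha=\sqrt{2\alpha}$.

(b) Let $B$ be the integer with binary digits $Z_2,\dots,Z_n$. Give both members of the first pair the pattern $B$, and give all other units the pattern zero. The test that rejects when $|Y^1-\tau B|<\tau/2$ has size at most $2^{1-n}$ and power at least $1-4/\tau^2$.

For PIRT, take $\xi=0$. If $d$ and $d'$ differ in $Z_1$, every jointly imputable outcome is zero under both assignments. At least one of them therefore fails to beat the other. Let $a_0$ and $a_1$ be the probabilities of the rejected assignments with $Z_1=0$ and $Z_1=1$. Summing the $p$-value over rejected assignments, weighted by $P$, gives $a_0a_1\le t(a_0+a_1)$. Hence $\min\{a_0,a_1\}\le2t$. Since $\max\{a_0,a_1\}\le1/2$, the power is at most $1/2+2t$. \qed

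\end{document}
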